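\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb}
\usepackage[fleqn]{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newproof{pf}{Proof}
\newdefinition{algo}{Algorithm}
\newdefinition{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\nr}[1]{\left\|{#1}\right\|}
\newcommand{\lp}[1]{[\![{#1}]\!]}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

\begin{document}

\begin{frontmatter}

\title{Uniform convergence results for the Newton-Anderson method\\ at nearly singular roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Newton-Anderson of depth one is known to converge superlinearly to a nondegenerate root from a ball whose radius is proportional to the smallest singular value of the Jacobian. This paper shows that near a generic fold the radius can be taken independent of that singular value, apart from an arbitrarily small fraction of the initial iterates. No safeguard or angle condition is used. If the two roots near the fold are a distance $2\delta$ apart, Newton takes about $\log_2(1/\delta)$ iterations to resolve them. Newton-Anderson is shown to take asymptotically at most $0.2301\ldots$ times as many, and this factor is sharp. The root to which the method converges is also identified.
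\end{abstract}

\begin{keyword}
Anderson acceleration \sep Newton iteration \sep nearly singular problems \sep domain of convergence \sep superlinear convergence
\MSC[2010]{65B05, 65H10}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

This paper studies how close to a root of $f:\R^n\to\R^n$ the Newton-Anderson method must be started, and how many iterations it takes, when the Jacobian at the root is invertible but nearly singular. The motivation is Theorem 3 of Pollock and Schwartz \cite{PS20}. It gives superlinear convergence at depth one if $f'$ is $L$-Lipschitz with singular values at least $\sigma>0$, and the direction cosines of consecutive update steps stay below a constant less than one. The underlying error bound carries the factor $L/\sigma$, so it applies in a ball of radius proportional to $\sigma/L$. Inside that ball Newton's method is already quadratic, and extrapolation gains nothing. The experiments of \cite{PS20} show convergence from much larger sets on a nearly degenerate problem, often to a different root than Newton finds.

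Later work on nondegenerate problems includes the residual bounds of \cite{PR21,Xiao22} and the order $(1+\sqrt5)/2$ found for depth one in \cite{RX23}. Applied to Newton's method, these estimates deteriorate as $\sigma\to0$. The global theory of \cite{QLD26} needs a contractive fixed-point map, whereas the Newton map has a pole between two nearby roots. For exactly singular problems, superlinear convergence in one dimension is proved in \cite{Pollock19}, and linear convergence of safeguarded methods in $\R^n$ is proved in \cite{DP23,DPR24,Dallas25}. The behavior near bifurcation points is examined numerically in \cite{DPR24}. The closest precedent for the present result concerns Newton's method itself: Decker and Kelley \cite{DeKe85} obtained enlarged domains of convergence at nearly singular roots.

The typical way for $\sigma$ to become small is for two roots to approach each other at a fold. If they are $2\delta$ apart, then $\sigma$ is comparable to $\delta$. For a generic fold in any dimension $n\ge2$, Theorem \ref{thm:main} proves the following.
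\begin{itemize}
\item Unmodified Newton-Anderson(1) converges superlinearly from all but an arbitrarily small fraction of a ball whose radius does not depend on $\sigma$. There is no angle condition.
\item Its error falls below $\delta^{5/6}$ in $O(\log\log(1/\delta))$ iterations, where Newton needs a multiple of $\log(1/\delta)$.
\item The number of iterations it takes to resolve the two roots has an explicit leading term. This term is at most $0.2301\ldots$ times Newton's count, and the factor is attained.
\end{itemize}
The acceleration is thus proved on nondegenerate problems, and against Newton's method itself.

The proof follows the iterates through three stages. They first track the iteration for an exactly singular problem. They then alternate between points inside and outside the gap between the roots, at a pace set by the Fibonacci numbers. Finally they enter the ball where the local theory applies. Several standard ideas are used. Separating the size of the error from its direction, and measuring a domain by the fraction of a ball it fills, go back to Griewank \cite{Griewank80}. The addition law \eqref{eqn:add} is a form of the classical solution of the secant method for a quadratic. The step-by-step removal of initial iterates in Lemma \ref{lem:sing} is the parameter exclusion argument of dynamical systems.

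Section \ref{sec:thy} contains the convergence theory. Section \ref{sec:dofc} treats the choice of root and the benchmark of \cite{PS20}. The two schemes compared are stated next, both without damping. Throughout, $\nr{\cdot}$ is the $l_2$ norm.

\begin{algo}[Newton's method]\label{alg:newton}
Choose $x_0$.\\ \noindent
For $k=0,1,\ldots$\\ \indent
Set $x_{k+1}=x_k-f'(x_k)^{-1}f(x_k)$
\end{algo}

\begin{algo}[Newton-Anderson(1), \cite{Anderson65,PS20}]\label{alg:ander}
Choose $x_0$. Compute $w_1=-f'(x_0)^{-1}f(x_0)$. Set $x_1=x_0+w_1$\\ \noindent
For $k=1,2,\ldots$\\ \indent
Compute $w_{k+1}=-f'(x_k)^{-1}f(x_k)$\\ \indent
Compute $\gamma^{k+1}=(w_{k+1},w_{k+1}-w_k)/\nr{w_{k+1}-w_k}^2$, with $\gamma^{k+1}=0$ if $w_{k+1}=w_k$\\ \indent
Set $x_{k+1}=(1-\gamma^{k+1})(x_k+w_{k+1})+\gamma^{k+1}(x_{k-1}+w_k)$
\end{algo}

\section{Convergence theory}\label{sec:thy}

Write $w(x)=-f'(x)^{-1}f(x)$ and $g(x)=x+w(x)$, and let $e_k^\ast=x_k-x^\ast$ be the error with respect to a root $x^\ast$. Let $\varphi=(1+\sqrt5)/2$. The first lemma covers the final stage of the iteration. It is essentially known \cite{ToKe15,PR21,RX23}, and is included to fix the dependence on $\sigma$.

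\begin{lem}[Convergence in a ball of radius proportional to $\sigma$]\label{lem:local}
Suppose $\nr{f'(x)^{-1}}\le1/\sigma$ and $\nr{f''(x)}\le L$ on the closed ball of radius $\sigma/(10L)$ about a root $x^\ast$. If the iterates $x_{k-1},x_k$ of Algorithm \ref{alg:ander} lie in this ball, then
\[
\nr{e_{k+1}^\ast}\le\frac{2L}{\sigma}\nr{e_k^\ast}\max\{\nr{e_k^\ast},\nr{e_{k-1}^\ast}\}\le\frac15\nr{e_k^\ast}.
\]
\end{lem}
\begin{pf}
In the ball, $\nr{g(x)-x^\ast}\le(L/2\sigma)\nr{x-x^\ast}^2$, so $\nr{w(x)}\le1.05\nr{x-x^\ast}$. Also $g'(x)=-f'(x)^{-1}f''(x)(w(x),\cdot)$. Let $\kappa=(L/\sigma)\max\{\nr{e_k^\ast},\nr{e_{k-1}^\ast}\}\le0.1$. Then
\[
\nr{g(x_k)-g(x_{k-1})}\le1.05\kappa\nr{x_k-x_{k-1}},\qquad \nr{w_{k+1}-w_k}\ge0.89\nr{x_k-x_{k-1}}.
\]
By Cauchy-Schwarz, $|\gamma^{k+1}|\nr{g(x_k)-g(x_{k-1})}\le1.3\kappa\nr{e_k^\ast}$. Adding $\nr{g(x_k)-x^\ast}\le0.5\kappa\nr{e_k^\ast}$ gives the result.
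\end{pf}

\subsection{Problems near a fold}

Let $f_\ast$ be $C^5$ on a closed ball about the origin, with $f_\ast(0)=0$. The origin is a \emph{fold} if the null space of $f_\ast'(0)$ is spanned by one unit vector $z$, and $f_\ast''(0)(z,z)$ is not in the range of $f_\ast'(0)$. Both algorithms commute with rigid motions of $x$, and are unchanged when $f$ is multiplied by an invertible matrix. Choose orthogonal coordinates $x=(s,y)\in\R\times\R^{n-1}$ with $s$ along $z$, and multiply $f_\ast$ by the inverse of $[\,\frac12f_\ast''(0)(z,z),\ \partial_yf_\ast(0)\,]$. Then $f_\ast=(F,G)$, with
\begin{align}\label{eqn:nf}
F&=s^2+2s\,b^Ty+H(y)+c\,s^3+O(\nr y\nr x^2+s^4),\nonumber\\
G&=y+2sMy+K(y)+d\,s^3+O(\nr y\nr x^2+s^4).
\end{align}
Here $c\in\R$, $b,d\in\R^{n-1}$, $M$ is a square matrix, and $H,K$ are homogeneous quadratics.

\begin{assumption}\label{assume:f}
Let $n\ge2$, and let $f_\ast$ have a fold at the origin, written as in \eqref{eqn:nf}. Suppose $\det M\ne0$ and $b^Td\ne0$. Suppose also that for some $\xi$ with $b^T\xi\ne0$, the number $\chi=b^TM\xi/b^T\xi$ satisfies
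\begin{equation}\label{eqn:chi}
(4\chi-c)(8\chi^2-2c\chi+b^Td)\ne0.
\end{equation}
\end{assumption}
These conditions hold for an open dense set of coefficients of full measure. Condition \eqref{eqn:chi} is automatic unless $b$ is an eigenvector of $M^T$, since otherwise $\chi$ takes every real value.

Assumption \ref{assume:f} is in force for the rest of the section. The letter $C$ denotes constants that may change from line to line. All estimates are uniform over $f$ in a small $C^5$ neighborhood of $f_\ast$.

\begin{lem}[Normal form of nearby problems]\label{lem:nf}
Let $f$ be close to $f_\ast$ in $C^5$. After a rigid motion and multiplication by a matrix, both close to the identity,
\[
f=f^0+p,\qquad \nr p\le2|p_1|,
\]
where $p$ is a small constant vector, and $f^0$ has the form \eqref{eqn:nf} with coefficients close to those of $f_\ast$. There are two roots near the origin if and only if $p_1<0$. With $\delta=\sqrt{-p_1}$, they are $x^\pm=(\pm\delta,0)+O(\delta^2)$, and the smallest singular value of $f'(x^\pm)$ is comparable to $\delta$.
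\end{lem}
\begin{pf}
For $f_\ast$, the map $(\det f_\ast',G)$ has invertible linear part $(2s+2b^Ty,\,y)$. Hence there is a point $x_c$ near $0$ where $\det f'$ and the last $n-1$ components of $f$ vanish. Then $f-f(x_c)$ has a fold at $x_c$. Putting it in the form \eqref{eqn:nf} gives $f^0$. The vector $p$ is the image of $f(x_c)$ under a matrix near the identity, so $\nr p\le2|p_1|$.

The last $n-1$ equations of $f=0$ define a curve $y=O(\nr p+|s|^3)$. On it, the first component is a strictly convex function of $s$, equal to $s^2+p_1+O(|s|\nr p+|s|^3+\nr p^2)$. This gives the number and location of the roots. At $x^\pm$ the block $G_y$ of the Jacobian is close to $I$, and its Schur complement is $\pm2\delta+O(\delta^2)$. The last claim follows.
\end{pf}

From here on $f=f^0+p$ with $p_1=-\delta^2$. For a point with $s\ne0$, set
\[
\theta=y/s,\qquad u=(s,\theta),\qquad \vt=|s|+\nr\theta,\qquad
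\ell(u)=b^T\theta+\tfrac12c\,s,\qquad \Lambda(u)=M\theta+\tfrac12d\,s .
\]

\begin{lem}[One Newton step]\label{lem:newt}
There are $C^2$ functions $W(u)=1-\ell(u)+O(\vt^2)$ and $Y(u)=\Lambda(u)+O(\vt^2)$ such that for small $\vt$, the matrix $f'(x)$ is invertible and the $s$-component of $w(x)$ and $y$-component of $g(x)$ are
\begin{equation}\label{eqn:newt}
w_s=-\frac s2W(u)+\frac{\delta^2}{2s}\bigl(1+O(\vt)\bigr),\qquad g_y=s^2Y(u)+O(\delta^2).
\end{equation}
The terms in $\delta$ are absent when $p=0$.
\end{lem}
\begin{pf}
Let $f^0=(F,G)$, $p=(p_1,p_2)$, $\hat F=F-F_yy$ and $\hat G=G-G_yy$. Block elimination in the Newton equation gives
\begin{equation}\label{eqn:block}
w_s=-\frac{\hat F+p_1-F_yG_y^{-1}(\hat G+p_2)}{F_s-F_yG_y^{-1}G_s},\qquad
g_y=-G_y^{-1}(\hat G+p_2+G_sw_s).
\end{equation}
With $y=s\theta$, the expansion \eqref{eqn:nf} gives $F_y=O(s)$, $G_y=I+O(s)$ and
\begin{align*}
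\hat F/s^2&=1+cs+O(\vt^2),& F_s/s&=2+2b^T\theta+3cs+O(\vt^2),\\
\hat G/s^2&=ds+O(\vt^2),& G_s/s&=2M\theta+3ds+O(\vt^2).
\end{align*}
These quotients are $C^2$ in $u$ because $f^0$ is $C^5$. Substitution in \eqref{eqn:block} yields \eqref{eqn:newt}.
\end{pf}

In the next lemma and in Lemma \ref{lem:gapstep}, $x'$ and $x$ are consecutive iterates of Algorithm \ref{alg:ander}, $x_+$ is the next one, and primes mark quantities belonging to $x'$.

\begin{lem}[One Newton-Anderson step]\label{lem:step}
Let $p=0$, let $q=s/s'$ lie in a compact set not containing $1$, and let $\vt,\vt'$ be small. Then $s_+=s\,\cS$ and $y_+=ss'\,\cT$, where
\[
\cS(u',u,q)=\frac{\ell(u')-\ell(u)}{q-1}+R_1,\qquad
\cT(u',u,q)=\frac{\Lambda(u')-q\Lambda(u)}{q-1}+R_2 .
\]
The remainders and their $q$-derivatives are $O((\vt+\vt')^2)$, and their derivatives in $u,u'$ are $O(\vt+\vt')$. If $p\ne0$, $|q|\le1/2$ and $\delta/|s|$ is small, the same formulas hold with $\cS$ and $\cT$ changed by $O(\delta^2/s^2)$.
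\end{lem}
\begin{pf}
By Lemma \ref{lem:newt}, $w(x)=-(s/2)U$ with $U=(W,\,2\theta-2sY)$. Hence $\gamma=q\Gamma$, where
\[
\Gamma=\frac{(U,\,qU-U')}{\nr{qU-U'}^2}=\frac{W}{qW-W'}+O((\vt+\vt')^2).
\]
The update of Algorithm \ref{alg:ander} gives
\[
\cS=(1-q\Gamma)(1-W/2)+\Gamma(1-W'/2),\qquad \cT=(1-q\Gamma)qY+\Gamma Y' .
\]
Up to second order, the first expression is $(W-W')/(qW-W')$. This gives the stated linear parts. The bounds on the remainders hold because $\cS$, $\cT$ and their $q$-derivatives are $C^2$ in $(u',u)$. For $p\ne0$, by \eqref{eqn:newt}, the same rational expressions are evaluated with $W,W',Y,Y'$ changed by $O(\delta^2/s^2)$.
\end{pf}

\subsection{The singular iteration}\label{subsec:sing}

In this subsection Algorithm \ref{alg:ander} is applied to $f^0$, starting from $x_0=rv$ with $\nr v\le1$ and $r$ small. Let $q_j=s_j/s_{j-1}$ and $X_j=(u_{j-1},u_j,q_j)$. Lemma \ref{lem:step} then reads
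\begin{equation}\label{eqn:rec}
q_{j+1}=\cS(X_j),\qquad \theta_{j+1}=s_{j-1}\cT(X_j)/\cS(X_j).
\end{equation}
The size of $s_j$ will be governed by the integers
\begin{equation}\label{eqn:aj}
a_0=a_1=a_2=1,\quad a_3=2,\qquad a_{j+1}=a_j+a_{j-3}\quad(j\ge3),
\end{equation}
which continue $3,4,5,7,10,14,\ldots$. By the Perron-Frobenius theorem, $a_{j+1}/a_j\to\rho=1.3802\ldots$, the positive root of $\rho^4=\rho^3+1$.

For a function $\psi$ of $v$ on a given set, let $\lp\psi$ be the sum of its supremum norm and its Lipschitz constant. This norm is submultiplicative, and $\lp{1/\psi}\le\lp\psi/\inf|\psi|^2$.

\begin{lem}[The first six iterates]\label{lem:start}
There are rational functions $\bar s_1,\ldots,\bar s_6,\bar\omega_5,\bar\omega_6$ of $v$, with $\bar s_j$ homogeneous of degree $a_j$ and $\bar\omega_j$ of degree $0$, such that the following holds. For each $\eta>0$ the unit ball contains a compact set $V=-V$, of relative volume at least $1-\eta$, on which these functions are finite and nonzero and
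\begin{equation}\label{eqn:span}
\bar\omega_j(v)\text{ and the range of its derivative together span }\R^{n-1},\qquad j=5,6.
\end{equation}
On $V$, for small $r$, one has $\vt_1\le Cr$ and
\[
\lp{r^{-a_j}s_j-\bar s_j}\le Cr\quad(1\le j\le6),\qquad \lp{\theta_j/s_{j-2}-\bar\omega_j}\le Cr\quad(j=5,6).
\]
\end{lem}
\begin{pf}
Bars denote leading coefficients in $r$. Write $v=(v_s,v_y)$. By \eqref{eqn:block}, $s_1/r$ and $y_1/r^2$ are $C^2$ in $(r,v)$ where $v_s+b^Tv_y\ne0$, and
\[
\bar s_1=v_s-\frac{v_s^2-H(v_y)}{2(v_s+b^Tv_y)},\qquad
\bar\theta_1=\frac{K(v_y)+2(v_s-\bar s_1)Mv_y}{\bar s_1}.
\]
The first two update steps have leading coefficients $\bar w_1=(\bar s_1-v_s,-v_y)$ and $\bar w_2=(-\bar s_1/2,0)$. Set $\bar\gamma=(\bar w_2,\bar w_2-\bar w_1)/\nr{\bar w_2-\bar w_1}^2$ and $\tau=(1+\bar\gamma)/2$. Then $\bar s_2=\tau\bar s_1$ and $\bar\theta_2=\bar\gamma\bar\theta_1/\tau$. Both $u_1$ and $u_2$ are of order $r$.

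Let $\ell_j=\ell(\bar u_j)$ and $\Lambda_j=\Lambda(\bar u_j)$ for $j=1,2$. Let $\ell_j=b^T\bar\theta_j$ and $\Lambda_j=M\bar\theta_j$ for $j=3,4$. Four applications of \eqref{eqn:rec} show that $q_3,\ldots,q_6,\theta_3,\theta_4$ are of order $r$, with
\begin{align*}
\bar q_3&=\frac{\ell_1-\ell_2}{\tau-1},&\bar q_4&=\ell_3-\ell_2,&\bar q_5&=\ell_4-\ell_3,&\bar q_6&=-\ell_4,\\
\bar\theta_3&=\frac{\bar s_1(\Lambda_1-\tau\Lambda_2)}{\ell_1-\ell_2},&
\bar\theta_4&=\frac{\bar s_2\Lambda_2}{\ell_2-\ell_3},&
\bar\omega_5&=\frac{\Lambda_3}{\ell_3-\ell_4},&
\bar\omega_6&=\frac{\Lambda_4}{\ell_4}.
\end{align*}
On a compact set where $\bar s_1$, $\tau$ and all the denominators are nonzero, the remainder bounds of Lemma \ref{lem:step} make each error smaller than its leading term by a factor $O(r)$ in the norm $\lp\cdot$. It remains to show that none of these rational functions vanishes identically, and that \eqref{eqn:span} holds for almost every $v$.

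Take $v_s=1$ and $v_y$ small. Up to $O(\nr{v_y}^2)$,
\begin{gather*}
\bar s_1=\tfrac12(1+b^Tv_y),\qquad \bar\theta_1=2Mv_y,\qquad \tau=-2b^Tv_y,\\
\tau\Lambda_2=-2M^2v_y,\qquad \Lambda_1-\tau\Lambda_2=\tfrac14(1+b^Tv_y)\,d+4M^2v_y .
\end{gather*}
Choose $\xi$ satisfying \eqref{eqn:chi} and $b^TM^2\xi\ne0$, and let $v_y=t\xi$ with $t\to0$. Then $\tau\to0$ and $\tau\ne0$, while
\[
\ell_1\to\frac c4,\qquad \ell_2\to\chi,\qquad \ell_3\to\frac{b^Td}{2c-8\chi},\qquad
\ell_4=-\frac{t\,b^TM^2\xi}{\ell_2-\ell_3}+o(t).
\]
By Assumption \ref{assume:f}, all of $\ell_1-\ell_2$, $\ell_2-\ell_3$, $\ell_3-\ell_4$ and $\ell_4$ are nonzero for small $t\ne0$.

Property \eqref{eqn:span} is unchanged by a nonvanishing scalar factor or an invertible constant matrix. It therefore suffices to check it for $\Lambda_1-\tau\Lambda_2$ and $\tau\Lambda_2$. Since $M$ is invertible, the expansions above give it at $v_y=0$. The minors involved are rational in $v$, so it holds almost everywhere. Now choose $V$ for the coefficients of $f_\ast$. By compactness the same $V$ serves for all nearby coefficients.
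\end{pf}

The later iterates can break down if $\cS(X_j)$ is accidentally small. The next lemma bounds the volume of the initial iterates for which this ever happens.

\begin{lem}[Regular initial iterates]\label{lem:sing}
For each $\eta>0$ there is a constant $A$ such that, for all small $r$, the unit ball contains a set $\Omega=-\Omega$ of relative volume at least $1-\eta$ on which Lemma \ref{lem:start} applies, all iterates are defined, and
\begin{enumerate}
\item[(a)] $\bigl|\log|s_j|-a_j\log r\bigr|\le Aa_j$ for $j\ge1$;
\item[(b)] $A^{-j}\le|q_{j+1}/s_{j-3}|\le A^j$ and $\vt_{j-1}\le A^j|s_{j-3}|$ for $j\ge6$;
\item[(c)] $\log|s_j(tv)/s_j(v)|\ge\frac12a_j\log t$ for $j\ge3$, whenever $t>1$ and $v,tv\in\Omega$;
\item[(d)] if $n=2$, then $s_j(-v)$ has the sign of $(-1)^{a_j}s_j(v)$ for $j\ge1$.
\end{enumerate}
\end{lem}
\begin{pf}
Take $V$ from Lemma \ref{lem:start} with $\eta/4$ in place of $\eta$. Put $\beta_3=\beta_4=1$, and $\omega_j=\theta_j/s_{j-2}$ for $j=5,6$. For $j\ge5$ define
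\[
\lambda_j=s_{j-2}/\beta_{j-2},\qquad \beta_j=-\cS(X_{j+1})/\lambda_j,\qquad \omega_{j+2}=-\cT(X_{j+1})/\lambda_j .
\]
As long as the $\beta_j$ are nonzero, \eqref{eqn:rec} becomes
\begin{equation}\label{eqn:rec2}
\theta_j=\lambda_j\omega_j,\qquad s_{j+2}=-s_{j+1}s_{j-2}\,\beta_j/\beta_{j-2}.
\end{equation}
Set $E_j=\omega_{j+2}-M\omega_j$ and $E_j'=\beta_j-b^T\omega_j$. When $u_j,u_{j+1},q_{j+1}$ are small in the norm $\lp\cdot$, Lemma \ref{lem:step} gives
\begin{equation}\label{eqn:E}
\lp{E_j}+\lp{E_j'}\le C\lp{1/\lambda_j}\bigl(\lp{s_j}+\lp{u_{j+1}}+\lp{q_{j+1}}\lp{u_j}+\lp{u_j}^2\bigr).
\end{equation}
Let $l_j=\lfloor(j-5)/2\rfloor$ and $b_j=(M^T)^{l_j}b$, so that $C^{-j}\le\nr{b_j}\le C^j$. Let $\bar\omega_j$ mean $\bar\omega_5$ for odd $j$ and $\bar\omega_6$ for even $j$. For a constant $\kappa>0$ chosen below, define
\[
\Omega_5=V,\qquad \Omega_{j+1}=\{v\in\Omega_j:\ |\beta_j|\ge\kappa j^{-2}\nr{b_j}\}.
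\]

\emph{Estimates on $\Omega_j$.} It is shown by induction that, for $r$ small in terms of $\kappa$,
\begin{equation}\label{eqn:ind}
\lp{E_j}+\lp{E_j'}\le r^{2a_{j-5}/3}\quad\text{on }\Omega_j .
\end{equation}
Assume this for the indices below $j$, and work on $\Omega_j$. Solving $\omega_{i+2}=M\omega_i+E_i$ gives $\lp{M^{-l_i}\omega_i-\bar\omega_i}\le Cr^{2/3}$ for $i\le j+1$, because $a_i$ grows exponentially. Hence, for $5\le i<j$,
\begin{equation}\label{eqn:beta}
\beta_i=b_i^T\bar\omega_i+\nr{b_i}\eps_i,\qquad \lp{\eps_i}\le r^{1/2}.
\end{equation}
It follows that $\lp{\omega_i}\le C^i$ for $i\le j+1$, and $\lp{\beta_i^{\pm1}}\le C^i$ for $i<j$. Here $C$ depends on $\kappa$ but not on $r$ or $j$. By \eqref{eqn:rec2} and \eqref{eqn:aj}, the numbers $L_i=\max_\pm\log\lp{(r^{-a_i}s_i)^{\pm1}}$ satisfy $L_{i+1}\le L_i+L_{i-3}+Ci$. Therefore
\begin{equation}\label{eqn:Li}
L_i\le Ca_i\qquad(i\le j+1).
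\end{equation}
Up to factors $C^{a_j}$, the norms of $1/\lambda_j$, $s_j$, $u_{j+1}$, $q_{j+1}$ and $u_j$ are thus bounded by $r$ to the powers $-a_{j-2}$, $a_j$, $a_{j-1}$, $a_{j-3}$ and $a_{j-2}$. Since $a_{j-1}-a_{j-2}=a_{j-5}$, the right side of \eqref{eqn:E} is at most $C^{a_j}r^{a_{j-5}}$. As $a_j\le Ca_{j-5}$, this proves \eqref{eqn:ind} for small $r$, uniformly in $j$. Then \eqref{eqn:beta} also holds for $i=j$ on $\Omega_j$.

\emph{Volume.} Consider pairs $(v,\hat b)$ with $v\in V$ and $\hat b$ a unit vector in $\R^{n-1}$. By \eqref{eqn:span} and compactness, they are covered by finitely many products of a ball and a spherical cap with the following property. On each product, either $|\hat b^T\bar\omega_j|\ge c_0$, or the derivative of $\hat b^T\bar\omega_j$ in one fixed direction has modulus at least $c_0$, where $c_0>0$ is fixed.

Take $\hat b=b_j/\nr{b_j}$ and $r^{1/2},\kappa\le c_0/4$. In the first case, \eqref{eqn:beta} shows that no point of the ball is removed at step $j$. In the second case, the values of $\beta_j/\nr{b_j}$ at two points of $\Omega_j$ on a line in the fixed direction differ by at least $c_0/2$ times their distance. The points removed from that line then have diameter at most $4\kappa j^{-2}/c_0$. Thus $\Omega_j\setminus\Omega_{j+1}$ has volume at most $C\kappa j^{-2}$, with $C$ independent of $\kappa$. Choose $\kappa$ so that the total relative volume removed is at most $\eta/4$. Let $\Omega$ consist of those $v$ for which both $v$ and $-v$ lie in every $\Omega_j$.

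\emph{Properties (a)--(d).} Parts (a) and (b) follow from \eqref{eqn:Li}, \eqref{eqn:rec2} and the bounds on $\omega_i,\beta_i^{\pm1}$. For (c), note that $\bar\omega_i(tv)=\bar\omega_i(v)$. By \eqref{eqn:beta} and the lower bound on $|\beta_i|$,
\[
\bigl|\log|\beta_i(tv)/\beta_i(v)|\bigr|\le Cr^{1/2}i^2\log t .
\]
For $3\le i\le6$, Lemma \ref{lem:start} gives $\log|s_i(tv)/s_i(v)|=(a_i+O(r))\log t$. The recurrence \eqref{eqn:rec2} then gives $\log|s_j(tv)/s_j(v)|=a_j(1+O(r^{1/2}))\log t$ for all $j\ge3$.

If $n=2$, then $\bar\omega_i$ is an even scalar function, bounded away from zero on $V$. By \eqref{eqn:beta}, the sign of $\beta_i$ is even in $v$. Part (d) holds for $j\le6$ by homogeneity, and is propagated by \eqref{eqn:rec2}.
\end{pf}

\subsection{The nondegenerate iteration}

Fix a small $r$, and let $v\in\Omega$. By Lemma \ref{lem:sing}(a), $|s_j|$ decreases for $j\ge2$. For small $\delta$, define the \emph{crossover index} $k$ by
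\begin{equation}\label{eqn:cross}
|s_ks_{k+1}|<\delta^2\le|s_{k-1}s_k| .
\end{equation}
It is the index for which $|s_k|$ is nearest to $\delta$ on a logarithmic scale. As $\delta\to0$, $k\to\infty$ uniformly on $\Omega$, and $k=O(\log\log(1/\delta))$. Call $v$ \emph{nonresonant} if
\begin{equation}\label{eqn:nonres}
e^{k^3}|s_ks_{k+1}|\le\delta^2\le e^{-k^3}|s_{k-1}s_k|\qquad\text{and}\qquad \bigl|\log|s_k/\delta|\bigr|\ge k^3 .
\end{equation}
The iterates of Algorithm \ref{alg:ander} for $f=f^0+p$, from the same point $rv$, are marked with a tilde. Define
\[
\mu(s)=|s|+\delta^2/|s|,\qquad h(s)=(s^2-\delta^2)/(2s).
\]

\begin{lem}[Tracking up to the crossover]\label{lem:track}
As $\delta\to0$, the volume of the resonant $v\in\Omega$ tends to zero. Uniformly over nonresonant $v$, the iterates $\tilde x_0,\ldots,\tilde x_k$ are defined, $\tilde s_j=s_j(1+o(1))$ for $1\le j\le k$, and with $\zeta=\delta/\mu(\tilde s_k)$,
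\begin{equation}\label{eqn:nu}
\nu:=\zeta+\frac{\mu(\tilde s_k)}{|\tilde s_{k-1}|}+\frac{\tilde\vt_{k-1}+\tilde\vt_k}{\zeta^2}\to0 .
\end{equation}
\end{lem}
\begin{pf}
By Lemma \ref{lem:sing}(c), the points $tv\in\Omega$ on a ray that violate \eqref{eqn:nonres} with a given $k$ have $\log t$ in three intervals of length $O(k^3/a_k)$. The series $\sum k^3/a_k$ converges, and only large $k$ occur when $\delta$ is small. This proves the first claim.

Constants may now depend on $r$. Let $D_j=\nr{\tilde X_j-X_j}$. The first six steps depend smoothly on $p$, so they are changed by $O(\delta^2)$. It is shown by induction that, for a large constant $C_1$,
\begin{equation}\label{eqn:D}
D_j\le C_1^{j^2}\delta^2/s_{j-1}^2\qquad(6\le j\le k).
\end{equation}
Suppose this holds up to some $j\le k$. Since $q_i$ is a component of $X_i$, \eqref{eqn:nonres} gives
\[
|\tilde q_i/q_i-1|\le C_1^{i^2}\delta^2/|s_{i-1}s_i|\le C_1^{k^2}e^{-k^3}\qquad(6\le i\le j).
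\]
Multiplying these ratios gives $\tilde s_j=s_j(1+o(1))$.

Now let $j<k$. By Lemma \ref{lem:step}, the values $\tilde\cS,\tilde\cT$ used in the next step differ from $\cS(X_j),\cT(X_j)$ by at most
\[
\Delta=C\,C_1^{j^2}\delta^2/s_j^2\le C\,C_1^{k^2}e^{-k^3}|q_{j+1}|\le\tfrac12|q_{j+1}| .
\]
By Lemma \ref{lem:sing}(b), both $\nr{\cT(X_j)}$ and $|s_{j-1}|$ are at most $C^j|q_{j+1}|$. Since $q_{j+1}=\cS(X_j)$, it follows that
\[
\nr{\tilde\cT/\tilde\cS}\le C^j,\qquad |s_{j-1}|\,\nr{\tilde\cT/\tilde\cS-\cT/\cS}\le C^j\Delta .
\]
By \eqref{eqn:rec}, $D_{j+1}\le C^j\Delta$, which gives \eqref{eqn:D} for $j+1$ if $C_1$ is large. The same bounds give $\tilde\vt_{j+1}\le C^j|s_{j-1}|$.

In particular $\tilde\vt_{k-1}+\tilde\vt_k\le C^k|s_{k-3}|\le C^k|q_{k+1}|$, and Lemma \ref{lem:sing}(b) also gives $|q_{k+1}|\le C^k|q_k|$. The first condition in \eqref{eqn:nonres} says that
\[
|q_{k+1}|\le e^{-k^3}\delta^2/s_k^2,\qquad |q_k|\le e^{-k^3}s_k^2/\delta^2 .
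\]
As $\zeta^2$ is comparable to $\min\{\delta^2/s_k^2,\,s_k^2/\delta^2\}$, the last term of $\nu$ is at most $C^ke^{-k^3}$. The middle term is $O(|q_k|+\delta^2/|s_{k-1}s_k|)$, and $\zeta=O(e^{-k^3})$. All three tend to zero.
\end{pf}

After the crossover, the iteration is close to the secant method for the scalar function $h$. The next two lemmas concern only the iterates for $f$, so the tildes are dropped.

\begin{lem}[One step after the crossover]\label{lem:gapstep}
Suppose $\mu\le C_0\mu'$ and $|h-h'|\ge\mu'/C_0$, and let $E\ge\max\{\vt,\vt',\mu,\mu'\}$ be small in terms of $C_0$. Then, with constants depending on $C_0$,
\begin{equation}\label{eqn:gapstep}
s_+=\frac{\delta^2(s+s')}{ss'+\delta^2}+O(E\mu),\qquad y_+=O(E\mu\mu'+\delta^2).
\end{equation}
\end{lem}
\begin{pf}
Since $\delta\le\mu\le E$, \eqref{eqn:newt} gives $w(x)=(-h,0)+O(E\mu)$ and $g_y(x)=O(E\mu^2+\delta^2)$, and likewise at $x'$. Put $\gamma_0=h/(h-h')$. Then $\gamma_0=O(\mu/\mu')$ and $\gamma=\gamma_0+O(E\mu/\mu')$. The bound on $y_+$ follows. Also
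\[
s_+=(1-\gamma_0)(s-h)+\gamma_0(s'-h')+O(E\mu).
\]
The main term equals $(s'h-sh')/(h-h')$, which simplifies to the one in \eqref{eqn:gapstep}.
\end{pf}

Call a number $s>0$ \emph{inner} if $s=\delta\tanh t$, and \emph{outer} if $s=\delta\coth t$, where $t>0$. Then $\mu=2\delta\coth2t$ and $h=\pm\delta/\sinh2t$, with the plus sign for outer points. The hyperbolic addition formulas give
\begin{equation}\label{eqn:add}
\frac{\delta^2(s+s')}{ss'+\delta^2}=
\begin{cases}
\delta\tanh(t+t'),&\text{if $s,s'$ are of the same type},\\
\delta\coth(t+t'),&\text{if they are of opposite types}.
\end{cases}
\end{equation}

\begin{lem}[Passage to a root]\label{lem:pass}
Suppose the quantity $\nu$ in \eqref{eqn:nu} is small enough for the iterates $x_{k-1},x_k$. Then Algorithm \ref{alg:ander} converges to $x^+$ if $s_k>0$, and to $x^-$ if $s_k<0$. The first later iterate within $\delta/10$ of a root has index $k+\log_\varphi(1/\zeta)+O(1)$. After $O(1)$ further steps, the hypothesis of Lemma \ref{lem:local} holds.
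\end{lem}
\begin{pf}
By symmetry let $s_k>0$. By Lemma \ref{lem:nf}, Lemma \ref{lem:local} applies in the ball of radius $c_1\delta$ about $x^+$, for some fixed $c_1\le1/20$. Fix $T\ge1$ with $\coth T-1\le c_1/2$. Constants below depend on $T$.

Apply Lemma \ref{lem:gapstep} to $x_{k-1},x_k$ with $E=2(\vt_{k-1}+\vt_k)\le2\nu\zeta^2$. Its hypotheses hold because $\mu_k\le\nu|s_{k-1}|$ and $|s_{k-1}|\le\vt_{k-1}$. The main term in \eqref{eqn:gapstep} is $(\delta^2/s_k)(1+O(\nu))$, and $\delta^2/s_k\ge\mu_k\zeta^2$. Hence
\[
s_{k+1}=\frac{\delta^2}{s_k}(1+O(\nu)),\qquad
\vt_{k+1}\le C\Bigl(\mu_k+\frac{E\mu_k\mu_{k-1}+\delta^2}{\mu_k\zeta^2}\Bigr)\le CE .
\]
So $s_k,s_{k+1}$ are positive and of opposite types, and both $t_k$ and $t_{k+1}$ equal $\zeta(1+O(\nu))$.

Let $\mathrm F_1=\mathrm F_2=1,\ \mathrm F_3=2,\ldots$ be the Fibonacci numbers. Suppose that $j\ge k+1$ and $t_{j-1}\le T$. Suppose also that for $k\le i\le j$, $s_i>0$ and $t_i$ is within one percent of $\mathrm F_{i-k+1}\zeta$. Then $t_j\le3T$, and $\mu_{j-1},\mu_j,|h_{j-1}|,|h_j|$ are all comparable to $\delta/t_j$.

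If $s_{j-1},s_j$ are of opposite types, then $h_{j-1},h_j$ have opposite signs. Otherwise $j\ge k+2$, so $t_{j-1}\le0.7t_j$ and $|h_j|\le0.7|h_{j-1}|$. In both cases Lemma \ref{lem:gapstep} applies, with $E_j=\max\{\vt_{j-1},\vt_j,\mu_{j-1},\mu_j\}$. By \eqref{eqn:add}, its main term is at least $\mu_jt_j^2/C$, and stays at least $\delta/C$ away from $\delta$. So, provided $E_j/t_j^2$ is small, $s_{j+1}$ is positive, has the type given by \eqref{eqn:add}, and
\begin{equation}\label{eqn:fib}
t_{j+1}=(t_j+t_{j-1})\bigl(1+O(E_j/t_j^2)\bigr),\qquad \vt_{j+1}\le C\mu_j .
\end{equation}
For $j=k+1,k+2$, one has $E_j\le CE$. For later $j$, the second bound in \eqref{eqn:fib} gives $E_j\le C\delta/t_j$. As the $t_j$ grow geometrically, the sum of $E_j/t_j^2$ over all these steps is at most
\[
C(E/\zeta^2+\delta/\zeta^3)=C(E+\mu_k)/\zeta^2\le C\nu .
\]
The terms of the recurrence are positive, so the relative errors add. Thus $t_{j+1}=\mathrm F_{j-k+2}\,\zeta(1+O(\nu))$, which closes the induction for small $\nu$.

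The first $j$ with $t_{j-1}>T$ is $k+\log_\varphi(1/\zeta)+O(1)$. For this $j$, both $s_{j-1}$ and $s_j$ are within $c_1\delta/2$ of $\delta$, and the $y$-components are $O(\nu\delta)$. So Lemma \ref{lem:local} applies to $x_{j-1},x_j$. Iterates with $t_i\le1/2$ are farther than $\delta/10$ from both roots, which gives the matching lower bound on the index.
\end{pf}

\subsection{The convergence theorem}

Let $B_r$ be the ball of radius $r$ about the fold of $f_\ast$. With $a_j$ and $\rho$ as in \eqref{eqn:aj}, set
\[
c_\ast=\frac{\rho-1}{(\rho+1)\log_2\varphi}=0.2301\ldots
\]

\begin{thm}[Superlinear convergence on a domain independent of $\sigma$]\label{thm:main}
Let $f_\ast$ satisfy Assumption \ref{assume:f}, and let $\eta>0$. For every sufficiently small $r>0$ there is $\eps>0$ with the following property. Suppose $\nr{f-f_\ast}_{C^5}<\eps$, and $f$ has two distinct roots in $B_r$, at distance $2\delta$. Then for every $x_0\in B_r$ outside a set of relative volume at most $\eta$, the following hold.
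\begin{enumerate}
\item[(i)] Algorithm \ref{alg:ander} is well defined and converges Q-superlinearly to one of the two roots, $x^\ast$. Let $N$ be the first index with $\nr{e_N^\ast}\le\delta/10$. With $C$ depending only on $f_\ast$,
\[
\nr{e_{j+1}^\ast}\le\min\Bigl\{\frac15,\ \frac C\delta\nr{e_{j-1}^\ast}\Bigr\}\nr{e_j^\ast}\qquad(j\ge N+C).
\]
\item[(ii)] The index $N$ satisfies
\begin{equation}\label{eqn:N}
\Bigl|N-\min_j\bigl|\log_\varphi(r^{a_j}/\delta)\bigr|\Bigr|\le\eta\log_2(1/\delta),\qquad
N\le(c_\ast+\eta)\log_2(1/\delta).
\end{equation}
The constant $c_\ast$ cannot be decreased.
\item[(iii)] Some iterate of index $O(\log\log(1/\delta))$ has error at most $\delta^{5/6}$.
\item[(iv)] From the same $x_0$, Algorithm \ref{alg:newton} also converges to one of the two roots. It first comes within $\delta/10$ of it after $\log_2(r/\delta)+O(1)$ iterations.
\end{enumerate}
\end{thm}
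\begin{pf}
Use the coordinates of Lemma \ref{lem:nf}. For fixed $r$, as $\eps\to0$, the rigid motion changes $B_r$ by a vanishing relative volume, and $\delta\to0$ uniformly. The two definitions of $\delta$ differ by a factor $1+O(\delta)$, which affects none of the claims. Take $\Omega$ from Lemma \ref{lem:sing} with $\eta/2$ in place of $\eta$, and let $x_0=rv$ with $v\in\Omega$ nonresonant. By Lemma \ref{lem:track}, this excludes a relative volume of at most $\eta$ when $\eps$ is small. Below, $s_j$ refers to the singular iteration and $k$ is the crossover index.

Part (i) follows from Lemmas \ref{lem:track}, \ref{lem:pass} and \ref{lem:local}. The iterates before the crossover are much farther than $\delta$ from the roots, so these lemmas also give
\begin{equation}\label{eqn:Nexact}
N=k+\min_j\bigl|\log_\varphi|s_j/\delta|\bigr|+O(1).
\end{equation}
The minima in \eqref{eqn:N} and \eqref{eqn:Nexact} are attained at indices with $a_j\log(1/r)\le3\log(1/\delta)$. By Lemma \ref{lem:sing}(a), they differ by at most $CA\log(1/\delta)/\log(1/r)$. Since $k=O(\log\log(1/\delta))$, the first bound in \eqref{eqn:N} follows, even with $\eta/2$, on taking first $r$ and then $\eps$ small.

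Let $D=\log\delta/\log r$, which tends to infinity as $\delta\to0$. Since $a_{j+1}/a_j\to\rho$,
\begin{equation}\label{eqn:saw}
\min_j\frac{|a_j-D|}{D}\le\frac{\rho-1}{\rho+1}+o(1),
\end{equation}
with equality when $D=(a_j+a_{j+1})/2$. This gives the second bound in \eqref{eqn:N}. It also gives sharpness, because the problems $f_\ast-(t,0)$, $t>0$, realize every small $\delta$.

For (iii), note that $(\rho-1)/(\rho+1)<0.16<1/6$. By \eqref{eqn:saw} and Lemma \ref{lem:sing}(a), $|s_k|=o(\delta^{5/6})$ if $r$ is small. By Lemma \ref{lem:track}, the error of $\tilde x_k$ is $O(|s_k|+\delta)$.

Part (iv) is in the spirit of \cite{DeKe85}. The first Newton iterate has $|s|$ comparable to $r$ and $\vt=O(r)$, by Lemma \ref{lem:start}. By \eqref{eqn:newt}, a Newton step from a point with $|s|\ge\delta/2$ gives
\[
s_+=\frac{s^2+\delta^2}{2s}\bigl(1+O(\vt)\bigr),\qquad \vt_+=O(|s|).
\]
So the sign of $s$ is preserved, and $|s_+|\ge\delta/2$. While $|s|\ge2\delta$, $|s|$ decreases geometrically and $2s_+/s=1+O(\vt+\delta^2/s^2)$. These deviations have a bounded sum, so this stage lasts $\log_2(r/\delta)+O(1)$ steps. For any bounded number of further steps, the iterates follow the scalar Newton iteration for $s^2=\delta^2$ up to $O(\delta^2)$. They therefore enter the ball of Lemma \ref{lem:local} in $O(1)$ steps, and converge there.
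\end{pf}

By part (i), an error of $\epsilon\delta$, for small $\epsilon$, is reached within $N+\log_\varphi\log(1/\epsilon)+O(1)$ iterations. The leading term of $N$ oscillates as $\delta\to0$. It is largest when $\delta^2=r^{a_j+a_{j+1}}$, and it vanishes when $\delta=r^{a_j}$.

\section{Domain of convergence}\label{sec:dofc}

The proofs also determine which root each method finds. Newton's method goes to the root on the side of $s_1$. Newton-Anderson goes to the root on the side of $s_k$, where $k$ is the crossover index \eqref{eqn:cross}. In two dimensions this gives an explicit comparison.

\begin{cor}[Attraction to different roots]\label{cor:roots}
In Theorem \ref{thm:main}, let $n=2$, and suppose $\delta=r^{a_j}$ with $a_j$ even. There are infinitely many such $j$. Then the fraction of $x_0\in B_r$ from which the two algorithms converge to different roots lies between $1/2-2\eta$ and $1/2+2\eta$.
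\end{cor}
\begin{pf}
The recurrence \eqref{eqn:aj} does not allow five consecutive odd terms, so infinitely many $a_j$ are even. By Lemma \ref{lem:sing}(a), for small $r$ the crossover index equals $j$ on all of $\Omega$. Suppose $v$ and $-v$ are both nonresonant. By Lemma \ref{lem:sing}(d), $s_j$ has the same sign at these two points, while $s_1$ has opposite signs. The algorithms therefore disagree from exactly one of them. Such pairs fill all but a fraction $2\eta$ of the ball.
\end{pf}

The nearly degenerate benchmark of \cite[Section 3]{PS20}, taken from \cite{DeKe85}, is covered by these results. With $s=x_2-3$ and $y=x_1-1$, it reads
\[
f(s,y)=\begin{pmatrix}y+s^2\\ \eps s+\tfrac32sy+s^2+s^3\end{pmatrix}.
\]
At $\eps=0$, take $F$ to be the second component, and $G$ the first minus the second. This is \eqref{eqn:nf} with $b=3/4$, $c=1$, $M=-3/4$ and $d=-1$. The two factors in \eqref{eqn:chi} equal $-4$ and $21/4$, so Assumption \ref{assume:f} holds. For small $\eps>0$ there are two roots, with $\delta$ asymptotic to $\eps/2$. Corollary \ref{cor:roots} then proves, for this problem, the observation in \cite{PS20} that the two methods can have very different domains of attraction.

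\subsection{Discussion}

The angle condition of \cite{PS20} fails along the iterations described here. By \eqref{eqn:add}, the passage in Lemma \ref{lem:pass} contains pairs of consecutive outer points. Their update steps have a direction cosine that tends to one as $\delta\to0$. No fixed bound below one on these cosines is available, and Theorem \ref{thm:main} does not need one.

Some genericity is necessary for the speed-up. Consider $f=(s^2-\delta^2,\,y)$, for which $b=d=0$ and $M=0$. Here $y_j=0$ for $j\ge1$, so from $x_1,x_2$ onward \eqref{eqn:add} holds exactly, with signed $t$. For almost every $x_0$, both $t_1$ and $t_2$ are $O(\delta)$. Hence $N\ge\log_\varphi(1/\delta)-O(1)$, which is about $1.44$ times Newton's count.

An exceptional set of initial iterates is also unavoidable, since $f'$ is singular on a hypersurface that passes between the two roots.

\section{Conclusion}\label{sec:conc}

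Near a generic fold, Newton-Anderson(1) converges superlinearly on all but a small fraction of a ball that does not shrink with the smallest singular value of the Jacobian. On that set it resolves two nearby roots in less than a quarter of the iterations Newton needs, asymptotically as the roots merge. The root it selects is fixed by the sign of one iterate of the singular problem. The results are for depth one, without damping, in exact arithmetic. Greater depths, and roots that are close to singularities other than folds, are not treated.

\end{document}
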